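# Convex Barrier Functions Are Complete for Time-Robust Nested STL Control of Linear Systems under Disturbances of Unknown Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier methods for signal temporal logic (STL) decide offline when each predicate will hold, and then keep the state in one time-varying set. They are known to be sound. Under disturbances, however, a controller that makes these decisions online might accomplish more. This paper proves that it cannot when the disturbance bound is unknown and the task must hold with a uniform positive time margin. The result covers linear time-invariant systems with unconstrained inputs, including underactuated systems with unmatched disturbances. Formulas have a bounded horizon, are in negation normal form, and may contain disjunctions and arbitrary nesting. Predicate sets are open, and either convex or bounded in a linear output. If any causal controller enforces the task against all bounded disturbances, then so does the memoryless, always feasible quadratic program of one smooth convex barrier function, with an arbitrarily small loss of margin. Fixing the timing offline can fail if the bound is known, the margin is zero, or the system is nonlinear. For rational polyhedral predicates and disturbances acting on every state, we also show that enforceability is decidable with a positive time margin and undecidable without one.

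## I. INTRODUCTION

Signal temporal logic (STL) [1] describes tasks that combine state constraints with deadlines, orderings and repetition. For continuous-time systems, control barrier functions (CBFs) [2] offer an inexpensive way to execute such tasks. The formula is translated into a time-varying set, and a quadratic program (QP) keeps the state inside it [3].

Much recent work extends this translation to nested formulas. Reachable sets are arranged along a formula tree in [4], and parameterized convex sets are used in [5], [6]. For disturbance-free models, [7] gives necessary and sufficient conditions for satisfaction in terms of reachability value functions. The starting point of this paper is the work of Peng, Yan, Ze, Wang and Pan [8]. They build an explicit barrier recursively, with all satisfaction times chosen in advance, and combine it with a QP that uses no bound on the disturbance. They prove soundness for nonlinear systems, taking the solvability of the QP for granted.

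This leaves open whether the architecture is *complete*. A general controller can remember the past, postpone a visit, or switch between the branches of a disjunction after seeing the disturbance. When no barrier is found, one therefore cannot tell whether the task is impossible or the architecture is too rigid.

Converse barrier theorems [9], [10] do not answer this question, since they start from a given safety requirement, and an STL formula does not single one out. Funnel control [11] and almost disturbance decoupling [12] cope with large disturbances, but likewise for a given output constraint.

We answer the question for linear systems with unconstrained inputs, using the notion of time robustness from [13], [14]. The two features of [8] turn out to be linked: because the bound is unknown, nothing is lost by deciding offline. The contributions are as follows.

- **Completeness.** Suppose the predicate sets are open, and convex or bounded in a linear output. If some causal controller enforces a formula with a positive time margin, then every smaller margin is achieved by a fixed schedule and the QP of one smooth convex barrier (Theorem 1). The barrier is not the ramp construction of [8]. It is a Legendre transform assembled from pulse responses.
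- **Decidability and its limit.** For polyhedral predicates and disturbances acting on every state, the dynamics enter only through finitely many linear programs over rational functions (Theorem 2). For rational data, enforceability with a positive margin is then decidable (Corollary 1). Without a margin it is undecidable (Theorem 3).

Section II states the problem, and Section III proves these results. Section IV solves a nested task exactly and shows that the unknown bound, the time margin and linearity are each needed. Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced norm. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. Smooth means $C^\infty$. A maximum of nonnegative quantities over the empty set is $0$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Signal Temporal Logic

There are finitely many predicates $\mu$, each with a set $P_\mu\subseteq\mathbb R^n$ on which it is true. Negations are absorbed into the predicates. Formulas are generated by
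$$
\phi::=\top\mid\mu\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid \mathrm G_I\phi\mid\phi_1\mathrm U_I\phi_2, \tag{1}
$$
where $I\subset[0,\infty)$ is a compact interval. We write $\mathrm F_I\phi:=\top\mathrm U_I\phi$.

A *labeling* $J=(J_\mu)$ assigns a set of times $J_\mu\subseteq[0,\infty)$ to each predicate. The Boolean operators have their usual meaning, and

- $(J,t)\models\mu$ if $t\in J_\mu$;
- $(J,t)\models\mathrm G_I\phi$ if $(J,t')\models\phi$ for all $t'\in t+I$;
- $(J,t)\models\phi_1\mathrm U_I\phi_2$ if, for some $t'\in t+I$, $\phi_2$ holds at $t'$ and $\phi_1$ holds throughout $[t,t']$.

Fix $\phi$, and let $H$ be the sum of the right endpoints of its intervals. Call $J$ *valid* if $(J,0)\models\phi$. Induction on $\phi$ gives
$$
J\text{ valid and }J'_\mu\supseteq J_\mu\cap[0,H]\text{ for all }\mu\quad\Longrightarrow\quad J'\text{ valid}. \tag{2}
$$
Theorems 1 and 2 use no other property of the logic. In particular, the dual of *Until* may be added to (1).

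**Definition 1 (Time margin).** A continuous signal $x$ satisfies $\phi$ *with margin* $\theta\ge0$ if the labeling
$$
\Lambda_\mu=\{t\ge0: x(t')\in P_\mu\text{ for all }t'\ge0\text{ with }|t'-t|\le\theta\}
$$
is valid.

Margin $0$ is ordinary satisfaction. Definition 1 is the continuous-time form of the two-sided temporal robustness in [14].

A *schedule* is a labeling in which each $J_\mu$ is a finite union of compact intervals, single points included. Its *active set* at time $t$ and its *thickening* by $\theta$ are
$$
S_J(t)=\{\mu:t\in J_\mu\},\qquad J^\theta_\mu=\{t\ge0:\operatorname{dist}(t,J_\mu)\le\theta\}.
$$
A signal *obeys* $J$ if $x(t)\in P_\mu$ whenever $t\in J_\mu$. By (2), a signal that obeys $J^\theta$ for a valid schedule $J$ satisfies $\phi$ with margin $\theta$. Choosing a valid schedule thus settles every disjunction and every satisfaction time in advance.

### B. System Model and Control Barrier Functions

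Consider
$$
\dot x=Ax+Bu+d,\qquad x(0)=x_0, \tag{3}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A *disturbance* is any bounded measurable function $d:[0,\infty)\to\mathcal D$, where $\mathcal D\subseteq\mathbb R^n$ is a subspace of dimension $n_d\ge1$. The disturbance model of [8] is $\mathcal D=\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto $\mathcal D$. Let $\mathcal V$ consist of the vectors of an orthonormal basis of $\mathcal D$ and their negatives.

No controllability or matching condition is imposed. A preliminary feedback reduces $\dot x=Ax+B(a(x)+b(x)u)+d$ to (3) when $a,b$ are locally Lipschitz and $b(x)$ is invertible.

A *controller* is any map from disturbances to locally bounded measurable inputs that is causal: disturbances that agree almost everywhere on $[0,t]$ produce inputs that agree almost everywhere on $[0,t]$. Unlimited memory and direct measurement of $d$ are allowed. The controller *enforces $\phi$ with margin $\theta$* if the solution of (3) satisfies $\phi$ with margin $\theta$ for every disturbance.

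We use barriers of the reciprocal type [2], which blow up at the boundary of the safe set.

**Definition 2 (Barrier).** Let $L$ be a schedule contained in $[0,T]$, where $T>0$. A *barrier for $L$* consists of a relatively open set $\Omega\subseteq\mathbb R^n\times[0,T]$, with slices $\Omega(t)$, and smooth functions $V:\Omega\to\mathbb R$ and $\gamma:\mathbb R^n\times[0,T]\to[0,\infty)$ such that:

- **(B1)** $x_0\in\Omega(0)$, each $\Omega(t)$ and each $V(\cdot,t)$ is convex, and $\Omega(t)\subseteq P_\mu$ for $t\in L_\mu$;
- **(B2)** every sublevel set of $V$ is compact;
- **(B3)** $M(D):=\sup_{p,t}\big(D\|\Pi p\|-\gamma(p,t)\big)$ is finite for every $D\ge0$;
- **(B4)** at each $(x,t)\in\Omega$, some $u$ satisfies $\partial_tV+\nabla V^{\top}(Ax+Bu)+\gamma(\nabla V,t)\le0$.

Here $\nabla V$ is the gradient in $x$. For a positive definite $Q$, the associated feedback is
$$
u(x,t)=\arg\min_u\ \tfrac12u^{\top}Qu\quad\text{s.t.}\quad\partial_tV+\nabla V^{\top}(Ax+Bu)+\gamma(\nabla V,t)\le1, \tag{4}
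$$
with $u=0$ after time $T$. It has no internal state and contains no disturbance bound.

**Lemma 1.** The QP (4) is feasible on all of $\Omega$, and its solution is locally Lipschitz. For every disturbance, the closed-loop solution exists, has a bounded input, and obeys $L$.

*Proof.* Feasibility follows from (B4). Write the constraint as $a+b^{\top}u\le0$. Where $b=0$, (B4) gives $a\le-1$, so the solution is zero nearby. Elsewhere the solution is $-\max(a,0)\,Q^{-1}b/(b^{\top}Q^{-1}b)$. Hence it is locally Lipschitz.

If $\|d\|\le D$, then $\dot V\le1-\gamma+D\|\Pi\nabla V\|\le1+M(D)$. By (B2), $(x(t),t)$ stays in a compact subset of $\Omega$ up to time $T$. The conclusion follows from (B1). ∎

### C. Problem Statement

The objectives are:

- to determine whether every task that some controller enforces is also enforced by (4) for one fixed schedule;
- to decide from the problem data whether an enforcing controller exists.

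The following assumption is in force throughout.

**Assumption 1.** For each $\mu$ there is a positively homogeneous, subadditive function $N_\mu:\mathbb R^n\to[0,\infty)$, called a *gauge*, such that:

1. $N_\mu$ is bounded on $P_\mu$;
2. for each $x\in P_\mu$ there is $\varepsilon>0$ with $x+z\in P_\mu$ whenever $N_\mu(z)\le\varepsilon$.

We scale the gauges so that $N_\mu(z)\le\|z\|$, and let $R$ be a common bound in item 1.

**Remark 1.** Every nonempty open convex set satisfies Assumption 1, with its Minkowski gauge about one of its points. So does $\{x:Cx\in O\}$ for every bounded open set $O$, convex or not, with $N_\mu(z)=\|Cz\|_\infty$. A bounded open workspace with closed obstacles removed is therefore a single predicate. The exterior of a polytope is a disjunction of predicates.

Two elementary lemmas will be needed.

**Lemma 2.** Let $0<\eta\le\theta$. There is a finite family of valid schedules such that every signal satisfying $\phi$ with margin $\theta$ obeys $J^{\theta-\eta}$ for some member $J$.

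*Proof.* Consider the cells $[k\eta,(k+1)\eta]$, for integers $k$ with $0\le k\eta\le H$. Take all valid schedules made of such cells. Given a signal, let $J_\mu$ be the union of the cells that meet $\Lambda_\mu$. Then $J$ is valid by (2), and each point of $J_\mu^{\theta-\eta}$ is within $\theta$ of a point of $\Lambda_\mu$. ∎

**Lemma 3.** If a continuous signal $x$ obeys a schedule $L$, there is $\varepsilon_0>0$ such that $x(t)+z\in P_\mu$ whenever $t\in L_\mu$ and $N_\mu(z)\le\varepsilon_0$.

*Proof.* Cover each compact set $x(L_\mu)$ by finitely many balls with centers $x_i\in P_\mu$ and radii $\varepsilon_i/2$, where $\varepsilon_i$ is given by Assumption 1 at $x_i$. Take $\varepsilon_0=\min_i\varepsilon_i/2$ and use subadditivity. ∎

## III. MAIN RESULTS

We first extract a single schedule from an arbitrary controller, and then turn that schedule into a barrier. The last two subsections treat the decision problem.

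### A. Fixing the Schedule Offline

Let $d$ be a disturbance that vanishes before time $\tau\ge0$. A *$\tau$-response* to $d$ is a solution of $\dot e=Ae+Bu+d$ with $e=0$ on $[0,\tau]$, for some locally bounded input $u$ that vanishes before $\tau$. The input may be chosen with knowledge of the whole of $d$. For a schedule $L\subseteq[0,T]$, put
$$
N_L(e)=\max_\mu\max_{t\in L_\mu}N_\mu(e(t)),\qquad
\rho_L(\tau,d)=\inf\{N_L(e):e\text{ is a }\tau\text{-response to }d\}.
$$
By linearity, $\rho_L(\tau,\cdot)$ is positively homogeneous and subadditive. If $d$ vanishes before $\tau'\ge\tau$, then $\rho_L(\tau,d)\le\rho_L(\tau',d)$.

**Definition 3 (Defensible schedule).** A schedule $L$ is *defensible* if $\rho_L(\tau,d)=0$ for every $\tau\ge0$ and every disturbance $d$ that vanishes before $\tau$.

This is an open-loop property. It depends on $A$, $B$, $\mathcal D$ and the gauges, but not on $x_0$.

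A schedule that is not defensible can be defeated by some disturbance. The difficulty is that the controller may then switch to another schedule, and that an attack on one schedule may repair another. The next lemma defeats them all at once. Like the gliding hump proof of the uniform boundedness principle, it uses disjoint pulses whose amplitudes are chosen one after another.

**Lemma 4.** Let $L_1,\dots,L_K$ be schedules, none of them defensible, and let $\eta>0$. For every controller there is a disturbance under which the solution of (3) obeys none of $L_1^\eta,\dots,L_K^\eta$.

*Proof.* Let all the $L_k$ lie in $[0,T]$, and write $\rho_k=\rho_{L_k}$. Call $\tau$ *bad for $k$* if $\rho_k(\tau,d)>0$ for some $d$. Bad times exist and are smaller than $T$. Let $t_k$ be their supremum.

Choose shifts $\sigma_k\in[0,\eta]$ that make the numbers $t_k+\sigma_k$ distinct. Then choose $\delta>0$ so that the intervals
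$$
[t_k+\sigma_k-\delta,\ t_k+\sigma_k+\delta] \tag{5}
$$
are disjoint, and number them in increasing order. For each $k$, choose a bad time $\tau_k\in(t_k-\delta,t_k]$ and a disturbance $d_k$ with $c_k:=\rho_k(\tau_k,d_k)>0$.

The time $t_k+\delta$ is not bad for $k$. Hence $\rho_k(\tau_k,\pm d')=0$ for every $d'$ that vanishes before $t_k+\delta$. By subadditivity, adding such a $d'$ does not change $\rho_k(\tau_k,\cdot)$. We may therefore assume that $d_k$ is supported in $[\tau_k,t_k+\delta]$. Moreover,
$$
\rho_k(\tau_k,\,a\,d_k+d')=a\,c_k \tag{6}
$$
for all $a>0$ and all such $d'$.

Now apply the disturbance
$$
d(t)=\sum_{k=1}^K a_k\,d_k(t-\sigma_k),
$$
where each $d_k$ is zero at negative times. The $k$th term is supported in the $k$th interval (5) and starts no earlier than $\tau_k+\sigma_k$. By causality, $x(\tau_k+\sigma_k)$ depends only on $a_1,\dots,a_{k-1}$. The same is true of
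$$
y_k(t)=\exp\big(A(t-\tau_k)\big)\,x(\tau_k+\sigma_k).
$$
We can thus choose the amplitudes successively so that
$$
a_kc_k>R+\max_{\tau_k\le t\le T}\|y_k(t)\|. \tag{7}
$$
The resulting $d$ is bounded, since it has finitely many terms.

Fix $k$. Put $e(t)=x(t+\sigma_k)-y_k(t)$ for $t\ge\tau_k$, and $e(t)=0$ before. By time invariance, $e$ is a $\tau_k$-response to $a_kd_k+d'$, where $d'$ collects the later pulses and vanishes before $t_k+\delta$. Thus $N_{L_k}(e)\ge a_kc_k$ by (6).

Suppose that $x$ obeys $L_k^\eta$. Then $x(t+\sigma_k)\in P_\mu$ whenever $\mu\in S_{L_k}(t)$. For such $t\ge\tau_k$, this gives $N_\mu(e(t))\le R+\|y_k(t)\|$, which contradicts (7). ∎

**Proposition 1.** Suppose a controller enforces $\phi$ with margin $\theta_1$, and let $0\le\theta'<\theta_1$. Then there is a valid schedule $J$ such that $J^{\theta'}$ is defensible and is obeyed by a solution of (3) with $d=0$.

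*Proof.* Let $\eta=(\theta_1-\theta')/2$. By Lemma 2, every closed-loop solution obeys $(J^{\theta'})^\eta$ for some $J$ in a finite family of valid schedules. Apply Lemma 4 to those $J^{\theta'}$ that are not defensible, taking $d=0$ if there are none. The solution $x$ under the resulting disturbance $d$ must obey a defensible $L=J^{\theta'}$.

Take $\varepsilon_0$ from Lemma 3, and a $0$-response $e$ to $-d$ with $N_L(e)\le\varepsilon_0$. Then $x+e$ solves (3) with zero disturbance and obeys $L$. ∎

### B. Barrier Design by Legendre Transform

Let $L\subseteq[0,T]$ be defensible. Let $\bar x$ be an undisturbed solution of (3), with input $\bar u$, that obeys $L$. We construct a barrier for $L$ in three steps. The construction interpolates precomputed inputs, in the spirit of vertex control [15], and works with a convex conjugate, as is done for Lyapunov functions in [16].

***Step 1.* Initialization.** Approximating an input in $L^1$ approximates the state uniformly on $[0,T]$. By Lemma 3, we may therefore take $\bar x$ and $\bar u$ smooth. Let $\varepsilon_0$ be given by Lemma 3 for this $\bar x$. Set
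$$
r(t)=\varepsilon\exp(8\|A\|t),
$$
with $\varepsilon>0$ so small that $r(T)+2\varepsilon\le\varepsilon_0$.

We use three auxiliary functions.

- The function $\beta:\mathbb R\to[0,1]$ is smooth and supported in $[0,4]$. It is nondecreasing on $[0,2]$, nonincreasing on $[2,4]$, and constant near $2$. On $[\frac12,\frac32]$ it satisfies $\beta\ge\frac14$ and $\beta'\ge\frac14$.
- The function $\chi:\mathbb R\to\mathbb R$ is smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$.
- With $\langle p\rangle=\sqrt{1+\|p\|^2}$, we set $\psi(p)=\langle p\rangle-\ln(1+\langle p\rangle)$.

Differentiation gives $\nabla\psi=p/(1+\langle p\rangle)$, and
$$
\|\nabla\psi\|<1,\qquad\nabla^2\psi\succ0,\qquad\psi\ge\tfrac14\|p\|,\qquad p^{\top}\nabla\psi-\psi=\ln(1+\langle p\rangle)-1. \tag{8}
$$

***Step 2.* Pulse responses.** For each *level* $k\ge1$, let $h_k=\varepsilon2^{-k}/(8n_d)$. An *index* is a triple $\alpha=(k,j,v_\alpha)$ with an integer $j\in[-1,T/h_k]$ and $v_\alpha\in\mathcal V$. Each level has finitely many indices. Put
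$$
b_\alpha(t)=h_k\,\beta(t/h_k-j).
$$
At any time and level, at most four values of $j$ contribute. Hence
$$
\sum_\alpha b_\alpha(t)\le\varepsilon. \tag{9}
$$

Let $g_\alpha^+$ and $g_\alpha^-$ be the positive and negative parts of $\dot b_\alpha$. Both are smooth. With $\tau_\alpha=(j+2)h_k>0$, the first vanishes after $\tau_\alpha$ and the second before it.

Since $L$ is defensible, we can choose $\tau_\alpha$-responses $\xi_\alpha$ to the disturbances $g_\alpha^-v_\alpha$ such that
$$
\sum_\alpha N_L(\xi_\alpha)\le\varepsilon. \tag{10}
$$
By $L^1$ approximation, their inputs $u_\alpha$ can be taken smooth and supported after $\tau_\alpha$. Define $e_\alpha=b_\alpha v_\alpha+\xi_\alpha$. Then
$$
\dot e_\alpha=Ae_\alpha+Bu_\alpha+g_\alpha^+v_\alpha-b_\alpha Av_\alpha, \tag{11}
$$
and
$$
e_\alpha(t)=b_\alpha(t)v_\alpha\quad\text{whenever }g_\alpha^+(t)\ne0. \tag{12}
$$

***Step 3.* Assembly.** For an index of level $k$, let $c_\alpha=k\max_{[0,T]}\|e_\alpha\|$. Define
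$$
\Phi(p,t)=p^{\top}\bar x(t)+r(t)\psi(p)+\sum_\alpha\chi\big(p^{\top}e_\alpha(t)-c_\alpha\big). \tag{13}
$$
Terms of level $k$ vanish for $\|p\|\le k$. The sum is therefore locally finite, and $\Phi$ is smooth.

Write $\lambda_\alpha(p,t)=\chi'(p^{\top}e_\alpha-c_\alpha)\in[0,1]$. The gradient of $\Phi$ in $p$ is
$$
X(p,t)=\bar x+r\nabla\psi+\sum_\alpha\lambda_\alpha e_\alpha. \tag{14}
$$
The barrier is given by
$$
\Omega(t)=X(\mathbb R^n,t),\qquad
V(x,t)=\max_p\big(p^{\top}x-\Phi(p,t)\big),\qquad
\gamma(p,t)=\sum_\alpha\lambda_\alpha\,g_\alpha^+\,p^{\top}v_\alpha. \tag{15}
$$

Each level absorbs a fixed additional amount of disturbance, while the room it takes up inside the predicate sets is summable.

**Proposition 2.** The triple (15) is a barrier for $L$.

*Proof.* By (8), the Hessian of $\Phi$ in $p$ is positive definite. Hence $(p,t)\mapsto(X(p,t),t)$ is a diffeomorphism onto the relatively open set $\Omega$. At $x=X(p,t)$, the maximum in (15) is attained at $p$. It follows that $V$ is smooth, with
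$$
\nabla V=p,\qquad\partial_tV=-\partial_t\Phi. \tag{16}
$$

*(B1).* We have $X(0,0)=x_0$. The gradient of a finite, differentiable, strictly convex function on $\mathbb R^n$ maps onto the interior of the domain of its conjugate [17, Thm. 26.5]. Thus $\Omega(t)$ and $V(\cdot,t)$ are convex. For $t\in L_\mu$, (8)–(10) and (14) give
$$
N_\mu(X-\bar x)\le r+\sum_\alpha\big(b_\alpha+N_L(\xi_\alpha)\big)\le r(T)+2\varepsilon\le\varepsilon_0.
$$
Hence $\Omega(t)\subseteq P_\mu$.

*(B2).* For $c\ge0$, convexity gives $\chi(s-c)\le\chi(-c)+s\chi'(s-c)=s\chi'(s-c)$. Together with (8), this yields
$$
V=p^{\top}X-\Phi\ \ge\ r\,(p^{\top}\nabla\psi-\psi)\ \ge\ \varepsilon\ln(1+\langle p\rangle)-r(T).
$$
Every sublevel set of $V$ is therefore the image of a compact set of pairs $(p,t)$.

*(B3).* If $\lambda_\alpha g_\alpha^+\ne0$, then $p^{\top}e_\alpha>0$, so $p^{\top}v_\alpha>0$ by (12). Every term of $\gamma$ is thus nonnegative.

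Given $(p,t)$, choose $v\in\mathcal V$ with $p^{\top}v\ge\|\Pi p\|/\sqrt{n_d}$. At each level $k$, choose $j$ with $t/h_k-j\in[\frac12,\frac32]$. The index $\alpha=(k,j,v)$ satisfies
$$
g_\alpha^+\ge\frac14,\qquad p^{\top}e_\alpha\ge\frac{h_k\|\Pi p\|}{4\sqrt{n_d}}.
$$
Hence $\lambda_\alpha=1$ once $\|\Pi p\|$ exceeds a constant $R_k$ that depends only on the level. Summing over the first $K$ levels gives
$$
\gamma(p,t)\ge\frac{K\|\Pi p\|}{4\sqrt{n_d}}\qquad\text{whenever }\|\Pi p\|>\max_{k\le K}R_k.
$$
For $K>4D\sqrt{n_d}$, we obtain $M(D)\le D\max_{k\le K}R_k$.

*(B4).* At $x=X(p,t)$, take $u=\bar u+\sum_\alpha\lambda_\alpha u_\alpha$. By (11), (13) and (14),
$$
\partial_t\Phi=p^{\top}(Ax+Bu)+\gamma+\dot r\psi-r\,p^{\top}A\nabla\psi-\sum_\alpha\lambda_\alpha b_\alpha\,p^{\top}Av_\alpha.
$$
Using (8), (9), (16) and $\varepsilon\le r$, we conclude that
$$
\partial_tV+\nabla V^{\top}(Ax+Bu)+\gamma\ \le\ \|A\|(r+\varepsilon)\|p\|-2\|A\|\,r\|p\|\ \le\ 0. \qquad ∎
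$$

The main theorem now follows.

**Theorem 1 (Completeness).** Consider system (3) with unconstrained inputs, and a formula (1) under Assumption 1. For every $\theta\ge0$, the following are equivalent.

- **(i)** Some causal controller enforces $\phi$, against all bounded disturbances, with a common margin larger than $\theta$.
- **(ii)** For some $\theta'>\theta$ and some valid schedule $J$, the schedule $J^{\theta'}$ is defensible and is obeyed by an undisturbed solution of (3).
- **(iii)** For some $\theta'>\theta$ and some valid schedule $J$, the schedule $J^{\theta'}$ has a barrier.

In case (iii), the memoryless QP (4) is feasible throughout $\Omega$ and enforces $\phi$ with margin $\theta'$. In particular, the supremum of the positive margins achievable by causal controllers, if there are any, equals that achievable by (4).

*Proof.* Proposition 1 gives (i)⇒(ii), and Proposition 2 gives (ii)⇒(iii). Assume (iii). By Lemma 1, closed-loop solutions of (4) exist and are unique, so (4) defines a causal controller. All its solutions obey $J^{\theta'}$ and hence satisfy $\phi$ with margin $\theta'$. ∎

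**Remark 2.** Condition (ii) contains no game: one plans for the undisturbed system among the defensible schedules. Each $\xi_\alpha$ solves a convex open-loop problem. Evaluating $V$ is a smooth concave maximization in $n$ variables, with finitely many terms on bounded sets of $p$. The search for a schedule remains combinatorial, and no bound on its cost is claimed. The input is bounded for each disturbance, but in general not uniformly over all disturbances.

### C. An Algebraic Test and Decidability

Call a predicate *of polyhedral type* if its gauge has the form
$$
N_\mu(z)=\max\{0,\ \max_i(-C_\mu z)_i\}
$$
for a matrix $C_\mu$. Open polyhedra are of this type. So are the sets $\{x:Cx\in O\}$ of Remark 1, with $C_\mu$ formed from $C$ and $-C$.

For a set $S$ of such predicates, let $C_S$ stack their matrices. Put $\mathcal K_S=\{z:C_Sz\ge0\}$ and $P_S=\bigcap_{\mu\in S}P_\mu$. Both equal $\mathbb R^n$ when $S$ is empty.

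**Definition 4 (Compatible predicates).** The set $S$ is *compatible* if
$$
\mathcal D\subseteq(sI-A)\mathcal K_S+\operatorname{im}B\qquad\text{for all sufficiently large real }s. \tag{17}
$$

Subsets of compatible sets are compatible. When $\mathcal K_S$ is a subspace, (17) is the transfer-matrix condition for almost disturbance decoupling due to Willems [12]. Related cone conditions occur in constrained controllability [18].

Order the field $\mathbb R(s)$ of rational functions by their sign for large $s$. For $v\in\mathcal V$, Farkas' lemma, which holds over every ordered field, says that exactly one of the following systems is solvable over $\mathbb R(s)$:
$$
(sI-A)Z-BU=v,\qquad C_SZ\ge0; \tag{18}
$$
$$
w(sI-A)=\ell C_S,\qquad wB=0,\qquad\ell\ge0,\qquad wv<0. \tag{19}
$$
Here $w$ and $\ell$ are row vectors. A solution of either system remains one when $s$ is replaced by any sufficiently large real number. Hence $S$ is compatible exactly when (18) is solvable for all $v\in\mathcal V$.

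**Lemma 5.** Suppose all predicates are of polyhedral type.

- **(a)** If $S$ is compatible, every smooth disturbance with compact support in $(\tau,\infty)$ has a $\tau$-response that stays in $\mathcal K_S$.
- **(b)** If $L$ is defensible and $S\subseteq S_L(t)$ on an interval of positive length, then $S$ is compatible.

*Proof.* Write $\partial=d/dt$.

(a) Since $\mathcal K_S$ is a convex cone, it suffices to treat $d=\delta(t)v$ with $v\in\mathcal V$. Multiply solutions of (18) for $\pm v$ by the square $\pi(s)$ of a common denominator. This gives polynomial vectors with
$$
(sI-A)Z_\pm-BU_\pm=\pm\pi v.
$$
Each entry of $C_SZ_\pm$ is zero or has a positive leading coefficient. For large $\sigma$, all coefficients of $C_SZ_\pm(s+\sigma)$ are therefore nonnegative.

Solve $\pi(\partial)f=\delta$ with $f=0$ for $t\le\tau$, and put $q=\exp(-\sigma t)f$. Let $\nu$ exceed all the degrees involved. Let $q_\pm$ be the $\nu$-fold integrals, starting at $\tau$, of the positive and negative parts of $q^{(\nu)}$. Then $q=q_+-q_-$, and the derivatives of $q_\pm$ of orders $0,\dots,\nu$ are nonnegative.

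With $f_\pm=\exp(\sigma t)q_\pm$, define
$$
e=Z_+(\partial)f_++Z_-(\partial)f_-,\qquad u=U_+(\partial)f_++U_-(\partial)f_-.
$$
Both vanish up to time $\tau$, and $\dot e-Ae-Bu=\big(\pi(\partial)f\big)v=d$. Finally,
$$
C_Se=\exp(\sigma t)\big(C_SZ_+(\partial+\sigma)q_++C_SZ_-(\partial+\sigma)q_-\big)\ge0.
$$

(b) Suppose that $S$ is not compatible. Then (19) has a solution for some $v$, which we make polynomial by multiplying by a square. Let $S$ be active on $[t_0,t_1]$, where $t_0<t_1$. Put $f(t)=(t_1-t)^\nu$, with $\nu$ larger than all degrees, and define
$$
\tilde w=w(-\partial)f,\qquad\tilde\ell=\ell(-\partial)f.
$$
These satisfy $-\dot{\tilde w}-\tilde wA=\tilde\ell C_S$, $\tilde wB=0$ and $\tilde w(t_1)=0$.

As $t\uparrow t_1$, the leading coefficients determine the signs. Thus there is $\tau\in[t_0,t_1)$ with $\tilde\ell\ge0$ and $\tilde wv<0$ on $[\tau,t_1)$.

Let $d$ equal $v$ from time $\tau$ on and zero before, and let $e$ be any $\tau$-response to it. The product $\tilde we$ vanishes at $\tau$ and at $t_1$. Integrating its derivative gives
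$$
0>\int_\tau^{t_1}\tilde wv\,dt=\int_\tau^{t_1}\tilde\ell C_Se\,dt\ \ge\ -N_L(e)\int_\tau^{t_1}\tilde\ell\,\mathbf 1\,dt.
$$
Hence $\rho_L(\tau,d)>0$, contradicting defensibility. ∎

**Theorem 2.** Suppose all predicates are of polyhedral type. Assume either that $\mathcal D=\mathbb R^n$, or that every $\mathcal K_{\{\mu\}}$ is a subspace. Then the conditions of Theorem 1 are equivalent to the following.

- **(iv)** For some $\theta'>\theta$ and some valid schedule $J$, all active sets of $J^{\theta'}$ are compatible, and an undisturbed solution of (3) obeys $J^{\theta'}$.

If $\mathcal D=\mathbb R^n$, the undisturbed solution in (iv) may be replaced by any continuous curve starting at $x_0$.

*Proof.* Assume (ii), and take $\theta''\in(\theta,\theta')$. The active set of $J^{\theta''}$ at time $t$ is active for $J^{\theta'}$ throughout $[t,t+\theta'-\theta'']$. Lemma 5(b) gives (iv) with $\theta''$.

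Conversely, let all active sets $S(t)$ of a schedule $L\subseteq[0,T]$ be compatible. We show that $L$ is defensible. Changing a disturbance slightly in $L^1[0,T]$, with the input fixed, changes a response slightly in the uniform norm. It therefore suffices to treat $\tau<T$ and smooth $d$ with compact support in $(\tau,\infty)$.

Choose $\tau=t_0<\dots<t_K=T$ so that the active set is a constant $S_j$ on each $(t_{j-1},t_j)$. Since the sets $L_\mu$ are closed,
$$
S_j\subseteq S(t_{j-1})\cap S(t_j). \tag{20}
$$

***Case I.*** $\mathcal D=\mathbb R^n$. Fix $\varepsilon>0$. Suppose a response $e$ has been built up to $t_{j-1}$, with $N_\mu(e(t_{j-1}))\le\varepsilon$ for $\mu\in S(t_{j-1})$. This holds initially because $e(t_0)=0$.

Let $y$ move linearly from $e(t_{j-1})$ to $0$ over $[t_{j-1},t_j]$. On this interval, $d+Ay-\dot y$ is an admissible disturbance. By Lemma 5(a) and $L^1$ approximation, it has a $t_{j-1}$-response $\xi$ with $N_\mu(\xi)\le\varepsilon$ on the interval, for all $\mu\in S(t_j)$.

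Continue with $e=y+\xi$, which solves the system with disturbance $d$. By (20), $N_\mu(e)\le2\varepsilon$ on the interval for $\mu\in S_j$. Since $e(t_j)=\xi(t_j)$, the induction hypothesis holds at $t_j$. Thus $\rho_L(\tau,d)\le2\varepsilon$ for every $\varepsilon>0$.

***Case II.*** The cones are subspaces. By Lemma 5(a), there are $\tau$-responses $e^j$ to $d$ that stay in $\mathcal K_{S(t_j)}$, for $j=0,\dots,K$. By (20), $e^j-e^{j-1}$ is an undisturbed trajectory that starts at $0$ and stays in $\mathcal K_{S_j}$.

A state that can be reached from $0$ without leaving a subspace can be so reached in every positive time. Indeed, these states form the largest controllability subspace contained in it [19, Ch. 4]. Hence there is an undisturbed trajectory $\zeta$ in $\mathcal K_{S_j}$ with $\zeta(t_{j-1})=0$ and $\zeta(t_j)=(e^j-e^{j-1})(t_j)$. Taking $e=e^{j-1}+\zeta$ on each $[t_{j-1},t_j]$ gives a response with $N_L(e)=0$.

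This proves (iv)⇒(ii).

For the last claim, let $\mathcal D=\mathbb R^n$, and let a continuous curve from $x_0$ obey $L$. By Lemma 3, so does a smooth curve $x$ from $x_0$. On $[0,T]$, this curve solves (3) with $u=0$ and $d=\dot x-Ax$. Adding a $0$-response to $-d$ with small $N_L$ gives an undisturbed solution that obeys $L$. ∎

**Corollary 1.** Let $\mathcal D=\mathbb R^n$, and let the predicate sets be open polyhedra. Suppose that $A$, $B$, $x_0$, $\theta\ge0$, the polyhedra and the interval endpoints are rational. Then it is decidable whether some controller enforces $\phi$ with a margin larger than $\theta$.

*Proof.* Let $\mathcal S$ be the family of compatible sets $S$ with $P_S\ne\emptyset$. It is closed under taking subsets. It can be computed by Fourier–Motzkin elimination over $\mathbb Q(s)$ and $\mathbb Q$.

A continuous curve from $x_0$ that obeys a schedule $L$ exists exactly when $x_0\in P_{S_L(0)}$ and every $P_{S_L(t)}$ is nonempty. Indeed, one chooses a point at each switching time and interpolates linearly, using (20) and convexity.

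A sufficiently small thickening of a schedule creates no new active set and leaves the active set at time $0$ unchanged. By Theorem 2, the answer is therefore positive exactly when some valid schedule $J\subseteq[0,H]$ satisfies
$$
S_{J^\theta}(t)\in\mathcal S\ \text{ for all }t,\qquad x_0\in P_{S_{J^\theta}(0)}. \tag{21}
$$

Rescale time in this statement so that $\theta$ and all interval endpoints of $\phi$ are integers. Validity, closedness of the sets $J_\mu$, and (21) are then expressible in first-order logic with $<$, $+1$ and the unary predicates $J_\mu$. Satisfiability for this logic over a bounded time interval, with each predicate a finite union of intervals, is decidable [20]. ∎

### D. Undecidability without a Time Margin

The margin in Corollary 1 cannot be removed.

**Theorem 3.** For the class of data in Corollary 1, it is undecidable whether some controller enforces $\phi$ with margin $0$. This holds already when (3) consists of decoupled double integrators.

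*Proof.* We reduce from the emptiness problem for probabilistic automata. The input consists of rational row-stochastic matrices $M_1,\dots,M_l$, a rational probability row vector $w$, a vector $f\in\{0,1\}^N$, and a rational $c$. It is undecidable whether $wMf>c$ for some finite product $M$ of the $M_i$ [21], [22].

Take double integrators with positions $y,z\in\mathbb R^N$ and $\omega\in\mathbb R$, velocities $v_y,v_z,v_\omega$, and $x_0=0$. Let $\mathit{safe}$ be the disjunction of the following open polyhedra:

- $\omega<0,\ v_y<0$;
- $\omega>0,\ v_z<0$;
- $v_\omega>0,\ v_y<0,\ v_z<0,\ z<M_iy$, one for each $i$;
- $v_\omega<0,\ v_y<0,\ v_z<0,\ y<z$.

Let $\mathit{init}=\{\omega<0,\ y<f\}$ and $\mathit{goal}=\{\omega<0,\ wy>c\}$. The task is
$$
\phi=\mathrm F_{[0,1]}\big(\mathit{init}\wedge(\mathit{safe}\ \mathrm U_{[0,1]}\ \mathit{goal})\big).
$$

Suppose $\phi$ is enforced, and take $d=0$. Consider the interval from $\mathit{init}$ to $\mathit{goal}$ on which $\mathit{safe}$ holds. The zeros of $\omega$ there are simple, so they are finite in number and alternate between upward and downward crossings. The vector $y$ decreases while $\omega\le0$, and $z$ decreases while $\omega\ge0$.

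Assume $y<Mf$ at the start of a phase with $\omega\le0$. At the next upward crossing, $z<M_iy\le M_iMf$ for some $i$. At the following downward crossing, $y<z<M_iMf$. By induction, $c<wy\le wMf$ at the goal, for some product $M$.

Conversely, let $f_0=f$ and $f_j=M_{i_j}f_{j-1}$, with $wf_k>c$. On $[0,1]$, put $\omega(t)=-\cos(2\pi kt)$. Number the components of $\{\omega\le0\}$ by $0,\dots,k$, and those of $\{\omega\ge0\}$ by $1,\dots,k$. Near the $j$th component of each kind set, respectively,
$$
y=f_j-\delta(2j+1+t)\mathbf 1,\qquad z=f_j-\delta(2j+t)\mathbf 1.
$$
Interpolate $y$ and $z$ smoothly elsewhere. Since $M_i\mathbf 1=\mathbf 1$, for small $\delta>0$ this curve, together with its velocity, starts in $\mathit{init}$, stays in $\mathit{safe}$ and ends in $\mathit{goal}$.

By compactness, these three properties survive state errors of some size $\varepsilon>0$. The predicates are unchanged when the velocities are multiplied by a positive number. Hence the same $\varepsilon$ works when the curve is run faster by any constant factor.

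The controller makes one attempt on each interval $[1-2^{-j},1-2^{-j-1}]$, $j\ge0$. It measures the state at the start of the interval and applies an open-loop input. Without disturbance, this input would reach the start of the accelerated curve in the first half and follow that curve in the second half.

If $\|d\|\le D$, the error during attempt $j$ is at most $\exp(\|A\|)D2^{-j}$. The controller sets $u=0$ after the first attempt whose error stays within $\varepsilon$. For every disturbance this occurs after finitely many attempts, so the input is bounded and $\phi$ holds. ∎

## IV. EXAMPLES

**A nested task solved exactly.** Consider
$$
\dot x_1=x_2+d_1,\qquad\dot x_2=u+d_2,\qquad x_0=0,\qquad\mathcal D=\mathbb R^2.
$$
Let $\mu_1$ be $|x_1|<1$, and let $\mu_2$ be $x_2>0$. For $\Delta\ge0$, the task is
$$
\phi=\mathrm G_{[0,10]}\mathrm F_{[0,3]}\mu_1\ \wedge\ \mathrm F_{[2,4]}\mathrm G_{[0,\Delta]}\mu_2.
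$$
Without disturbances, creeping forward satisfies $\phi$ with a positive margin for every $\Delta$.

Condition (17) asks that $sz_1-z_2$ take every real value on $\mathcal K_S$. This holds for $\{\mu_1\}$ and for $\{\mu_2\}$. It fails for $\{\mu_1,\mu_2\}$, whose cone is $\{z_1=0,\ z_2\ge0\}$.

By (21), a margin larger than $\theta$ requires $J_{\mu_1}^\theta$ and $J_{\mu_2}^\theta$ to be disjoint. Thus $J_{\mu_1}$ must avoid $[t-2\theta,t+\Delta+2\theta]$ for some $t\in[2,4]$, while meeting every $[t',t'+3]$ with $t'\in[0,10]$. This forces $\Delta+4\theta<3$. Conversely, if $\Delta+4\theta<3$, then (21) holds for
$$
J_{\mu_1}=\{2,5,8,11\},\qquad J_{\mu_2}=\big[\tfrac{7-\Delta}2,\tfrac{7+\Delta}2\big].
$$
For $\Delta<3$, the supremal margin over all causal controllers is therefore $(3-\Delta)/4$, and (4) achieves every smaller margin. For $\Delta\ge3$, no controller achieves a positive margin.

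**The unknown bound and the margin are needed.** Take the scalar system $\dot x=d$ with $x_0=0$, and
$$
\phi=\mathrm F_{[2,2]}\big((x>-1)\vee(x<1)\big).
$$
Every solution satisfies $\phi$ with margin $0$. Under the known bound $|d|\le1$, every solution satisfies it with margin $\frac12$. A valid schedule must nevertheless select one of the two predicates at time $2$, and either $d\equiv1$ or $d\equiv-1$ violates that choice. In both settings, the task is enforced although no fixed valid schedule is.

**Linearity is needed.** Consider $\dot z=zy^2+d$, $\dot y=u$, with $z(0)=y(0)=0$, and
$$
\phi=\mathrm F_{[1,1]}(|z|<1)\ \vee\ \mathrm F_{[3,3]}\big((z>0)\vee(z<0)\big).
$$
Let $\kappa$ be smooth on $(0,\infty)$, with $\kappa(s)=1/s$ near $0$ and $\kappa=0$ on $[1,\infty)$. Apply $u=0$ until $|z|$ first reaches $1$. Afterwards apply the causal input $u=\frac{d}{dt}\kappa(|z|)$, which maintains $y=\kappa(|z|)$.

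After the switch, $\frac{d}{dt}|z|\ge1/|z|-|d|$ whenever $|z|$ is small. Hence $z$ stays away from zero, and the input is bounded. If the switch has not occurred by time $2$, the first disjunct holds with margin $1$. Otherwise the second does. The task is thus enforced with margin $1$ against all bounded disturbances.

Yet no valid schedule can be enforced. Whatever the input, $d\equiv0$ gives $z\equiv0$, which excludes both sign predicates, and $d\equiv2$ gives $z(1)\ge2$, which excludes $|z|<1$ at time $1$.

## V. CONCLUSION

For linear systems with unconstrained inputs and predicates satisfying Assumption 1, one offline schedule and one convex barrier suffice for every bounded-horizon STL task that can be enforced with a positive time margin under disturbances of unknown bound. Memory and online rescheduling do not improve the supremal margin. With rational polyhedral data and disturbances on every state, enforceability with a positive margin is decidable, while the problem without a margin is not. Offline schedules are insufficient for nonlinear systems in general, and it remains open which nonlinear systems with unmatched nonlinearities admit a completeness theorem.
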